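# Stable Relational Empirical Risk Minimizers Are Constant on Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization on i.i.d. data is insensitive to one more observation. We ask when this remains true for relational data, where each vertex carries its own embedding. We consider dense stochastic block models, embeddings in a finite codebook, the standard graph samplers, and any loss meeting a nondegeneracy condition. We show that a stable minimizer must give almost all vertices of a block the same embedding. If instead the population optimum splits a block, then with probability bounded away from zero, one new vertex changes the embeddings of a constant fraction of the others. The result extends to approximate minimizers: withstanding the removal of $k$ of the $n$ vertices then costs excess risk at least $kn^{-3/2}$. Binary skip-gram embeddings of large enough dimension are unstable on every such block model.

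## 1 Introduction

A vertex embedding assigns a short description to each vertex of a graph. A social network, for example, may store a binary code for every user and choose the codes to predict links. Such networks grow, and the codes are refitted. How much new data does it take to change the codes of the users who were already there?

For i.i.d. data, it takes a lot. Caponnetto and Rakhlin [3] showed that empirical risk minimization (ERM) over a Donsker class is asymptotically unaffected by $o(\sqrt n)$ new examples, even if the population risk has many minimizers.

Veitch, Austern, Zhou, Blei and Orbanz [16] extended ERM to graphs by averaging a loss over sampled subgraphs. Their Theorem 5.3 asserts that the learned embeddings are stable as the graph grows. Davison and Austern [8] later found conditions under which inner products of embeddings converge to a function of the latent vertex features, which gives a form of stability. But the population optimum need not be such a function. It may call for statistically identical vertices to be spread over several codewords, and then the edge noise decides which vertex receives which codeword.

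For block models and finite codebooks, we show that this distinction determines stability.

1. If the population optimum is unique up to symmetry, relational ERM is stable exactly when that optimum is constant on each block. Otherwise a single vertex can overturn it.
2. When the optimum splits a block, every algorithm faces a trade-off between stability and excess risk.

The closest earlier results concern spin glasses. Chatterjee [5] and Chen, Handschy and Lerman [7] prove that Gibbs samples and ground states decorrelate when the couplings are perturbed. Their perturbations correspond to a fixed or logarithmically small fraction of the data, whereas one vertex is a fraction of order $1/n$. At such small scales, Chatterjee and Ray [6] bound the number of distinct perturbed optimizers from above, and Le Doussal, Müller and Wiese [12] predict system-wide rearrangements by non-rigorous methods. Our models have several species and several labels, with no convexity assumption. We use no formula for the optimal value.

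Section 2 defines stability, Section 3 describes the samplers, and Section 4 gives examples. Section 5 states the results. Proofs are in the appendix.

## 2 Relational ERM and Stability

The vertices $[n]$ have i.i.d. blocks $t_i\in[T]$, with probabilities $\pi_t>0$. Given the blocks, the edges of $G_n$ are independent, with $A_{ij}\sim\mathrm{Bern}(W_{t_it_j})$. The symmetric matrix $W\in(0,1)^{T\times T}$ is fixed. This is the data model of [16] for a step graphon, with a fixed number of vertices.

An *embedding* is a vector $\lambda\in\Lambda^n$, where the *codebook* $\Lambda$ is finite. A sampler and a loss $L$ define the relational empirical risk
$$\hat R(\lambda)=\mathbb E\big[L(\mathsf{Sample}(G_n);\lambda)\mid G_n\big].$$
Let $\Gamma$ be the group of permutations of $\Lambda$ that leave $L$ invariant. We compare embeddings modulo these symmetries:
$$\operatorname{dist}(\lambda,\lambda')=\min_{g\in\Gamma}\tfrac1n\#\{i:\lambda_i\ne g\lambda_i'\}.$$

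A *learner* is any map from graphs to embeddings $\hat\lambda$, possibly randomized. Its *excess risk* and *instability* are
$$\mathrm{Exc}_n=\mathbb E\big[\hat R(\hat\lambda)-\min_\lambda\hat R(\lambda)\big],\qquad \mathrm{Inst}_n(k)=\inf_{\tilde\lambda}\mathbb E\operatorname{dist}(\hat\lambda,\tilde\lambda).$$
Here $S$ is a uniformly random set of $k$ vertices. The predictor $\tilde\lambda$ may use $S$, the graph $G_n-S$, all the blocks, and the learner's internal randomness. Retraining on $G_n-S$ is one such predictor, so lower bounds on instability apply to retraining.

The *class* of vertex $i$ is $\alpha_i=(t_i,\lambda_i)\in\mathcal A=[T]\times\Lambda$. The *profile* $\rho(\lambda)$ is the empirical distribution of the classes. A *marking* is a distribution on $\mathcal A$ with block marginal $\pi$; these correspond to the marking kernels of [16]. A marking is *pure* if it uses one codeword in each block.

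## 3 Subsampling Algorithms

Let $\delta_i=\deg(i)/n$, and let $Y=(n^{-1}\sum_i\delta_i,\ n^{-1}\sum_i\delta_i^\tau)$ for a fixed $\tau$. For $v\in[n]^N$, let $G[v]$ record which entries of $v$ are equal or adjacent. We allow any sampler that, on graphs without isolated vertices, draws $v$ with probability
$$n^{-N}w\big(G[v];\delta_{v_1},\dots,\delta_{v_N},Y\big).$$
Here $N$ is fixed, and $w$ is continuously differentiable for positive values of its real arguments. The loss is any real function of $G[v]$ and $(\lambda_{v_1},\dots,\lambda_{v_N})$.

The usual schemes have this form:

- Uniform vertex sampling has $w=1$.
- A uniform edge contributes a factor $A_{v_1v_2}/Y_1$.
- Each step of a random walk contributes $A_{v_lv_{l+1}}/\delta_{v_l}$.
- A negative sample drawn in proportion to degree to the power $\tau$ contributes $\delta_{v_l}^\tau/Y_2$.

Skip-gram windows, induced subgraphs and the deletion of isolated vertices are absorbed in the loss. We also allow $p$-sampling with $p=1-e^{-\nu/n}$ for fixed $\nu$. This is the case $w=1$ with $N\sim\mathrm{Poi}(\nu)$, and there we require the loss to grow at most polynomially in $N$.

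Lemma B.1 associates two continuous functions with such a model. The *population risk* $R$ satisfies $\hat R(\lambda)\approx R(\rho(\lambda))$. A marking is *optimal* if it minimizes $R$ among markings. The symmetric *influence kernel* $K$ gives the effect of adding one edge:
$$\partial_{ij}\hat R(\lambda):=\hat R(\lambda;G+ij)-\hat R(\lambda;G-ij)\approx-n^{-2}K_{\rho(\lambda)}(\alpha_i,\alpha_j).$$

**Definition.** The model is *separating* if, for every marking $\rho$ and all distinct classes $\alpha,\beta$ in the same block,
$$K_\rho(\alpha,\alpha)+K_\rho(\beta,\beta)\ne2K_\rho(\alpha,\beta).$$

In words, it matters whether an edge joins equal or unequal codewords.

## 4 Example Models

**Binary codes with cross-entropy loss.** Take $\Lambda=\{-1,1\}^d$, with edge, random-walk or $p$-sampling and a negative sampling step that reports non-edges. A positive pair costs $\log(1+e^{-\langle\lambda_u,\lambda_v\rangle})$. A negative pair costs $\log(1+e^{\langle\lambda_u,\lambda_v\rangle})$.

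This model is separating. Only the pair $\{i,j\}$ contributes to the mixed difference of $\partial_{ij}\hat R$ in $(\lambda_i,\lambda_j)$. Adding the edge $ij$ raises that pair's positive weight by order $n^{-2}$ and removes its negative weight. Both effects have the same sign, since $\langle a,b\rangle<d$ for $a\ne b$.

A pure marking has risk at least $cd$, from the negative pairs inside blocks. Uniformly random codes have risk $O(\sqrt d)$. So for every $W$, no optimal marking is pure once $d$ is large enough.

**Maximum cut.** On $G(n,\frac12)$, sample a uniform edge and use the loss $(1+\lambda_u\lambda_v)/2$, with $\Lambda=\{-1,1\}$. The model is separating. A marking with mean $x$ has risk $(1+x^2)/2$, so the only optimal marking is the fair coin.

The example has a smooth version, with $\lambda_i=\sin\theta_i$ and $\theta_i\in\mathbb R$. At a minimizer, the vertices with $|\lambda_i|<1$ form an independent set, since two adjacent ones would give a descent direction. With high probability there are $O(\log n)$ of them, and setting them to $1$ does not change the risk. Conclusions about exact minimizers therefore carry over.

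**Degree thresholding.** On $G(n,\frac12)$, sample a uniform pair and use the loss $-(2A_{uv}-1)(\lambda_u+\lambda_v)$, with $\Lambda=\{-1,1\}$. The minimizer records whether each degree exceeds $n/2$. It is stable and splits the block, but the model is not separating. So the separation hypothesis cannot be dropped.

## 5 Theory

The main theorem says that a stable near-minimizer cannot split a block.

**Theorem 1.** *Let the model be separating, and let $1\le k_n=o(n)$. Suppose that, along some sequence of $n$, a learner satisfies*
$$\mathrm{Inst}_n(k_n)\to0\quad\text{and}\quad\mathrm{Exc}_n=O(k_nn^{-3/2}).$$
*Then, along that sequence, $\rho(\hat\lambda)$ approaches the set of pure markings in probability.*

The proof occupies Appendices B–F. The next two theorems are deduced in Appendix G.

Let $\hat\lambda_n$ be an exact minimizer on $G_n$. Break ties by a rule that ignores the order in which vertices arrived, for example uniformly at random or by i.i.d. priorities attached to the vertices.

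**Theorem 2.** *Let the model be separating.*

*(i) If no optimal marking is pure, there is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(\operatorname{dist}(\hat\lambda_n,\hat\lambda_{n+1}|_n)\ge c\big)\ge c.$$

*(ii) If the optimal marking is unique up to $\Gamma$ and is pure, then $\operatorname{dist}(\hat\lambda_n,\hat\lambda_{n+1}|_n)\to0$ in probability.*

A *degree-$D$ learner* computes polynomials $P_i(A)\in\mathbb R^\Lambda$ of degree at most $D$, with $n^{-1}\sum_i\mathbb E|P_i|^2$ bounded by a fixed constant. It projects each $P_i$ onto the probability simplex and draws the $\hat\lambda_i$ independently from the results.

**Theorem 3.** *Let the model be separating, and suppose no optimal marking is pure. For every $C$ there is $c>0$ such that, whenever $1\le k\le cn$, every learner has*
$$\mathrm{Inst}_n(k)\ge c\qquad\text{or}\qquad\mathrm{Exc}_n\ge Ckn^{-3/2}.$$
*Moreover, there is $c'>0$ such that every degree-$D$ learner with $1\le D\le c'n$ has $\mathrm{Exc}_n\ge c'/(D\sqrt n)$.*

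### Interpretation and Significance

The instability in Theorem 2 does not come from ties in the population problem. The optimal marking can be unique, and then both the risk and the profile converge. What keeps changing is which vertices receive which codeword.

The proof of [16, Theorem 5.3] passes from nearby risks to nearby parameters by a Taylor expansion. That step needs a lower bound on the Hessian. The smooth maximum cut model has a bounded loss and a bounded Hessian, and its sampler is a stationary one-step walk. In the growth model of [16], one unit of time adds exactly one vertex with positive probability. Theorem 2 therefore shows that boundedness does not suffice, even modulo symmetry and in an averaged distance.

Theorem 3 does not assume an overlap gap, the usual source of lower bounds against stable algorithms. It applies to maximum cut, where Montanari [13] reaches excess risk $\epsilon n^{-1/2}$ for every $\epsilon>0$ under a no-overlap-gap hypothesis. Earlier lower bounds up to degree $o(n)$ include those of Huang and Sellke [10] for gapped local optima, and of Fu, Jones, Sohn and Wein [9] for spiked estimation.

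## 6 Conclusion

On dense block models, a separating model with a finite codebook is stable near its optimum only if it treats statistically identical vertices identically. Our constants are not explicit, and we do not claim that the trade-off in Theorem 3 is attained. General graphons, sparse graphs, and optimal markings with continuous support are not covered.

## A Overview of Proofs

We study the *field* at a vertex, its normalized edge noise summed over each class. Stability splits this field into a Gaussian part and a reaction term (Appendix C). Near-optimality makes the class a monotone function of the Gaussian part (Appendix D). Together these determine the form of the joint distribution of classes and fields (Appendix E). If a block is split, then with high probability no embedding at all has such a distribution (Appendix F).

The reaction term is that of Thouless, Anderson and Palmer [15]. Its Fourier description for polynomials of bounded degree appears in [11]; we derive it from stability alone. The count follows the approach of Bray and Moore [2]. Its negative exponent is analogous to the negative entropy noticed by Sherrington and Kirkpatrick [14].

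## B Preliminaries

### B.1 Technical background

Constants may depend on the model. For random vectors, $\|\cdot\|$ is the $L^2$ norm. We use two published inequalities.

**(T1)** [17, Cor. 4.4.8]. A symmetric $s\times s$ matrix with independent, centered, uniformly bounded entries has operator norm above $C(\sqrt s+x)$ with probability at most $4e^{-x^2}$.

**(T2)** [1, Thms. 2 and 4]. Let $F$ be a function of independent variables $X$, and let $F^{(e)}$ result from resampling the $e$th. Put $V^+=\sum_e\mathbb E[(F-F^{(e)})_+^2\mid X]$. If $|F-F^{(e)}|\le M$ for all $e$, then for $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\Big(\sqrt{q\|V^+\|_{q/2}}+qM\Big).$$

### B.2 The risk and its influence kernel

Let $w_0=\min W$. In $w$ and $Y$, replace each $\delta_i$ by a smooth function of $\delta_i$ that is the identity on $[w_0/2,1]$ and is bounded away from zero. This alters $\hat R$ only on an event of exponentially small probability, so it affects none of the theorems.

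Put $\bar A=\mathbb E[A\mid t]$. Call $i$ *$\eta$-balanced* on a set $X$ if $|\sum_{l\in X}(A_{il}-\bar A_{il})|\le\eta n$. Call $G$ *$\eta$-regular* if $\|A-\bar A\|_{\rm op}\le\eta^2n$ and every vertex is $\eta$-balanced on $[n]$. By (T1) and Hoeffding's inequality, regularity fails with probability at most $e^{-c(\eta)n}$ for large $n$.

**Lemma B.1.** *We always have $|n^2\partial_{ij}\hat R|\le C$. There are continuous functions $R(\rho)$ and $K_\rho=K_\rho^\top$ of the profile, and $\epsilon(\eta)\to0$ as $\eta\to0$, such that the following hold for large $n$, every $\eta$-regular $G$ and every $\lambda$.*

*(i) $|\hat R(\lambda)-R(\rho(\lambda))|\le\epsilon(\eta)$.*

*(ii) Suppose $i$ is $\eta$-balanced on each class, and $j$ is $\eta$-balanced on both the neighbors and the non-neighbors of $i$ in each class. Then*
$$|n^2\partial_{ij}\hat R(\lambda)+K_{\rho(\lambda)}(\alpha_i,\alpha_j)|\le\epsilon(\eta).$$
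*Given $i$ and $\lambda$, the condition on $j$ fails for at most $C\eta^2n$ vertices.*

*Proof.* Write $\Phi=Lw$. Adding $ij$ changes $\delta_i$ and $\delta_j$ by $O(1/n)$, and $Y$ by $O(n^{-2})$. Up to a uniform $o(1)$, the quantity $n^2\partial_{ij}\hat R$ is therefore a sum of three kinds of terms.

- Place $i$ and $j$ at two positions. Average, over the remaining vertices, the change in $\Phi$ caused by switching that edge.
- Place $i$ or $j$ at one position. Average the derivative of $\Phi$ in its degree.
- Average $\nabla_Y\Phi$ over all tuples and pair it with $n^2\partial_{ij}Y$. Up to $o(1)$, the latter is a continuous function of $(\delta_i,\delta_j)$.

All these terms are bounded.

On a regular graph, the degrees and $Y$ are within $O(\eta)$ of their values in the block model with profile $\rho(\lambda)$. Substitute those values. Next partition the free vertices by class and by adjacency to $i$ and $j$. In case (ii), the parts have their block-model sizes up to $O(\eta n)$.

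Expand each average over parts and adjacency patterns. Replace $A$ by $\bar A$ on one pair of free vertices at a time. Each replacement costs $O(\eta^2)$: with the other vertices fixed, the remaining factor is a product of bounded functions of the two endpoints. The result is a continuous function of $\rho$, symmetric in $(\alpha_i,\alpha_j)$, which we call $-K_\rho$. The same computation without $i,j$ gives (i). For $p$-sampling, the bounds are polynomial in $N$ and can be summed against the Poisson weights.

Finally, $|(A-\bar A)\mathbf 1_X|^2\le\eta^4n^3$ for any set $X$. So at most $\eta^2n$ vertices are unbalanced on $X$. ∎

### B.3 Notation and a reduction

Assume the hypotheses of Theorem 1. Relabel the vertices uniformly at random before running the learner, and undo the relabeling afterwards. All constructions below are then exchangeable in the vertices, and the instability bound holds for each fixed set of size $k_n$.

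Next fix the symmetry. Draw an independent uniform order of the vertices, and replace $\hat\lambda$ by the lexicographically least word in its orbit $\Gamma\hat\lambda$. This changes neither its risk nor its distance from purity.

Let $\mathcal F_S$ be generated by all auxiliary randomness, all blocks, and the edges with no endpoint in $S$. Write $E_S$ for the conditional expectation, $E_i=E_{\{i\}}$ and $\Delta_i=I-E_i$. These operators are commuting orthogonal projections.

Let $m_j=e_{\alpha_j}\in\mathbb R^{\mathcal A}$ indicate the learned class of $j$, and let $\hat\rho=\rho(\hat\lambda)$. For $j\notin S$, let $m_j^S$ indicate the most likely class of $j$ given $\mathcal F_S$. Let $\rho^S$ be the profile of $m^S$.

**Lemma B.2.** *There are $k\to\infty$ and $1/n\le\varepsilon_n\to0$, with $k=o(n)$ and $n^{3/2}\mathrm{Exc}_n=o(k)$, such that*
$$\mathbb P(m_j\ne m_j^S)\le\|m_j-E_Sm_j\|^2\le\varepsilon_n\qquad(|S|\le k,\ j\notin S).$$

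*Proof.* First let $|S|=k_n$. Align the predictor with the original output, and let $B$ be the set where they disagree. Let $X_a$ be the set where both equal $a$.

Suppose the first element of $X_a\cup B$ lies in $X_a$. Then the two words share a prefix containing $a$. Their least representatives agree on that prefix, and hence on all of $X_a$. So the expected number of disagreements between the representatives is at most
$$|B|+\sum_a\frac{|X_a||B|}{|X_a|+|B|}\le(1+|\Lambda|)|B|.$$
By exchangeability, $\|m_j-E_Sm_j\|^2\le C\,\mathrm{Inst}_n(k_n)$. The left side is monotone and subadditive in $S$, because the projections commute. We may therefore take $k=M_nk_n$, with $M_n\to\infty$ slowly enough.

The first inequality follows from $1-\max_\alpha x_\alpha\le1-|x|^2$ for probability vectors $x$. ∎

Let $\xi_{ij}=(A_{ij}-W_{t_it_j})/\sqrt{W_{t_it_j}(1-W_{t_it_j})}$, with $\xi_{ii}=0$, and let $\Xi=(\xi_{ij})$. Define the field, its cavity part and its reaction part by
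$$h_i=\frac1{\sqrt n}\sum_j\xi_{ij}m_j,\qquad z_i=\frac1{\sqrt n}\sum_j\xi_{ij}E_im_j,\qquad r_i=\frac1{\sqrt n}\sum_jE_j[\xi_{ij}m_j].$$
For $i\in S$, put $z_i^S=n^{-1/2}\sum_{j\notin S}\xi_{ij}m_j^S$. Given $\mathcal F_{\{i\}}$, both $z_i$ and $z_i^S$ are sums of independent centered terms. They are bounded in $L^4$, and Lemma B.2 gives
$$\|z_i-z_i^S\|\to0,\qquad\|\hat\rho-\rho^S\|\to0\qquad(|S|\le k).\tag{1}$$
Finally, for classes $\alpha,\beta$ in blocks $t,t'$, put $\kappa_\rho(\alpha,\beta)=\sqrt{W_{tt'}(1-W_{tt'})}\,K_\rho(\alpha,\beta)$.

## C Fields of a stable embedding

**Lemma C.1.** $\|h_1-z_1-r_1\|\to0$.

*Proof.* For random vectors in $\mathbb R^n$, write $\|u\|_*^2=n^{-1}\sum_j\|u_j\|^2$. Let $H=\Xi/\sqrt n$ and $(Zu)_i=n^{-1/2}\sum_j\xi_{ij}E_iu_j$. Conditional independence shows that $Z$ is a contraction. Its adjoint is $(Z^*u)_i=n^{-1/2}\sum_jE_j[\xi_{ij}u_j]$. It suffices to show $\|(H-Z-Z^*)u\|_*\to0$ when $u_j$ is one fixed coordinate of $m_j$.

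Decompose $u_j=\sum_{U\subseteq[n]}u_{j,U}$, where
$$u_{j,U}=\prod_{l\in U}\Delta_l\prod_{l\notin U}E_l\,u_j.$$
These terms are orthogonal, $|u_{j,U}|\le2^{|U|}$, and
$$\sum_U|U|\,\|u_{j,U}\|^2=\sum_l\|\Delta_lu_j\|^2\le2n\varepsilon_n.$$

Let $s=\lceil n\sqrt{\varepsilon_n}\rceil=o(n)$. The part of $u$ with $|U|>s$ has norm $o(1)$. Its coordinates are bounded by $1+\sum_{l\le s}\binom nl2^l=e^{o(n)}$. By (T1), $\|H\|_{\rm op}\le C$ outside an event of probability $e^{-cn}$. So all three operators send this part to a vector of norm $o(1)$. We discard it, and assume $u_{j,U}=0$ for $|U|>s$.

Since $E_j[\xi_{ij}E_iu_j]=0$, we have
$$\xi_{ij}u_j-\xi_{ij}E_iu_j-E_j[\xi_{ij}u_j]=\Delta_j(\xi_{ij}\Delta_iu_j).$$
For $j\in V$, put $u_j^V=u_{j,V}+u_{j,V\setminus\{j\}}$. Then
$$\big((H-Z-Z^*)u\big)_i=\frac1{\sqrt n}\sum_{V\ni i}T_{i,V},\qquad T_{i,V}=\sum_{j\in V\setminus\{i\}}\Delta_j(\xi_{ij}u_j^V).$$
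Multiplication by $\xi_{ij}$ commutes with $E_l$ for $l\notin\{i,j\}$. Hence
$$T_{i,V}=\prod_{l\in V\setminus\{i\}}\Delta_l\prod_{l\notin V}E_l\ \sum_{j\in V}\xi_{ij}u_j^V.$$
For fixed $i$, the $T_{i,V}$ are therefore orthogonal, and each is a projection of the inner sum. Writing $\Xi_V$ for the principal submatrix on $V$, we obtain
$$\|(H-Z-Z^*)u\|_*^2\le\frac1{n^2}\sum_{|V|\le s+1}\mathbb E|\Xi_Vu^V|^2.$$

Fix $\eta>0$. By (T1) and a union bound over $e^{o(n)}$ sets, all these submatrices have norm at most $\eta\sqrt n$, outside an event of probability $e^{-c\eta^2n}$. That event contributes $e^{o(n)-c\eta^2n}$. The rest contributes at most $\eta^2$, because $\sum_V\mathbb E|u^V|^2=\sum_j\|u_j\|^2\le n$. ∎

## D Exchanging two embeddings

We next show that two vertices of the same block have little to gain by trading codewords. Write $x_-=\max(-x,0)$.

**Lemma D.1.** $\mathbf 1\{t_1=t_2\}\,\langle m_1-m_2,\kappa_{\hat\rho}(z_1-z_2)\rangle_-\to0$ *in probability.*

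*Proof.* Let $S=[k]$ and $\kappa=\kappa_{\rho^S}$. For $a\in\Lambda^S$, let $\mathcal B(a)$ be the set of embeddings that equal $a$ on $S$ and differ from $m^S$ at no more than $n\sqrt{\varepsilon_n}$ other vertices. Define
$$\ell(a)=\sum_{i\in S}\langle e_{(t_i,a_i)},\kappa z_i^S\rangle,\qquad F(a)=\max_{\lambda\in\mathcal B(a)}\big[-n^{3/2}\hat R(\lambda)-\ell(a)\big].$$
The set $\mathcal B(a)$ is $\mathcal F_S$-measurable. A block-preserving permutation of $S$ preserves the conditional law of the edges given $\mathcal F_S$. So $E_SF(a)$ is invariant under such permutations of $a$. We claim that
$$\max_a|F(a)-E_SF(a)|=o_p(k).\tag{2}$$

We apply (T2) conditionally on $\mathcal F_S$. Adding an edge $ij$, with $i\in S$ and $j\notin S$, changes the maximand by
$$-n^{-1/2}\big[n^2\partial_{ij}\hat R(\lambda)+\langle e_{(t_i,a_i)},K_{\rho^S}m_j^S\rangle\big].$$
Every edge, including those inside $S$, changes it by at most $Cn^{-1/2}$. The variable $V^+$ is at most the sum of the squared changes at a maximizer. In particular, $V^+\le Ck$ always.

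Fix $\eta>0$. Let $\mathcal T$ be the event that $G$ is $\eta$-regular and every $i\in S$ is $\eta/2$-balanced on every class of $m^S$. Then $\mathbb P(\mathcal T^c)\le e^{-2cn}$ for some $c=c(\eta)>0$. So $\mathbb P(\mathcal T^c\mid\mathcal F_S)\le e^{-cn}$ with probability tending to one.

The classes of any $\lambda\in\mathcal B(a)$ differ from those of $m^S$ at $o(n)$ vertices. On $\mathcal T$, Lemma B.1(ii) therefore applies to every $i\in S$ and all but $C\eta^2n$ of the vertices $j$. Edges inside $S$ contribute $O(k^2/n)=o(k)$. Thus, conditionally and uniformly in $a$,
$$\|V^+\|_{k/2}\le Ck\big(\epsilon(\eta)^2+\eta^2+o(1)+e^{-2cn/k}\big).$$
There are $|\Lambda|^k$ choices of $a$. Using (T2) with $q=k$,
$$E_S\max_a|F(a)-E_SF(a)|\le|\Lambda|\max_a\|F(a)-E_SF(a)\|_k\le Ck\big(\epsilon(\eta)+\eta+o(1)\big).$$
Letting $\eta\to0$ proves (2).

By Lemma B.2, $\hat\lambda\in\mathcal B(\hat\lambda|_S)$ with probability tending to one, and $n^{3/2}(\hat R(\hat\lambda)-\min\hat R)=o_p(k)$. So (2) gives
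$$\ell(a)\le\ell(\hat\lambda|_S)+o_p(k)$$
simultaneously for all block-preserving rearrangements $a$ of $\hat\lambda|_S$.

Divide $S$ into consecutive pairs. Swap the codewords of a pair whenever it lies in one block and the swap increases $\ell$. This gives
$$\frac1k\sum_{\text{pairs }\{i,j\}}\mathbf 1\{t_i=t_j\}\,\langle m_i-m_j,\kappa(z_i^S-z_j^S)\rangle_-\to0$$
in probability. Truncate each summand at $1$ and take expectations. Exchangeability and (1) finish the proof. ∎

## E The limiting distribution of the fields

The triples $(\alpha_i,z_i,r_i)$ are exchangeable and bounded in $L^2$. Pass to a subsequence along which their empirical measure converges in law to a random measure $\mu$. Any fixed number of triples then converges jointly with it to a conditionally i.i.d. sample from $\mu$. First moments converge as well, by uniform integrability.

Let $\rho$ be the class marginal of $\mu$, which is a marking, and let $\mathcal A_+$ be its support. Put $P=\operatorname{diag}\rho$ and
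$$b_{\alpha\beta}=\int\mathbf 1\{\text{class}=\alpha\}\,z_\beta\,d\mu.$$

**Lemma E.1.** *Almost surely:*

*(a) Under $\mu$, $z\sim\mathcal N(0,P)$ independently of the block.*

*(b) Two independent draws from $\mu$ in the same block satisfy $\langle e_\alpha-e_{\alpha'},\kappa_\rho(z-z')\rangle\ge0$.*

*Proof.* Part (b) is Lemma D.1. For (a), let $S=\{1,2\}$. Given $\mathcal F_S$, the vectors $z_1^S,z_2^S$ are independent and asymptotically $\mathcal N(0,\operatorname{diag}\rho^S)$, uniformly in the conditioning.

For a smooth compactly supported $\phi(t,z)$, let $\bar\phi_\rho(t)$ be its mean under $\mathcal N(0,P)$. By (1),
$$\mathbb E\prod_{i=1,2}\big(\phi(t_i,z_i)-\bar\phi_{\hat\rho}(t_i)\big)\to0.$$
The limit of the left side is $\mathbb E\big(\int(\phi-\bar\phi_\rho)\,d\mu\big)^2$. Countably many test functions give (a). ∎

In the next lemma and in Appendix F, vectors and matrices are restricted to the coordinates $\mathcal A_+$.

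**Lemma E.2.** *Suppose $\mu$ satisfies (a) and (b). There are closed convex polyhedra $\mathcal C_\alpha$, $\alpha\in\mathcal A_+$, such that those of each block tile $\mathbb R^{\mathcal A_+}$, and $z$ lies $\mu$-almost surely in the polyhedron of its class. If $\rho$ is not pure, then*
$$Q:=\sum_{\alpha,\beta\in\mathcal A_+}\frac{b_{\alpha\beta}b_{\beta\alpha}}{\rho_\alpha\rho_\beta}>0.$$

*Proof.* Write $\kappa=\kappa_\rho$. For distinct $\alpha,\beta\in\mathcal A_+$ in one block, put $d_{\alpha\beta}=e_\alpha-e_\beta$. Separation gives $d_{\alpha\beta}^\top\kappa d_{\alpha\beta}\ne0$, so $\kappa d_{\alpha\beta}\ne0$.

By (b), there are thresholds $\theta_{\alpha\beta}=-\theta_{\beta\alpha}$ such that $\langle\kappa d_{\alpha\beta},z\rangle\ge\theta_{\alpha\beta}$ almost surely on class $\alpha$. Let $\mathcal C_\alpha$ be the intersection of these half-spaces over $\beta$. The polyhedra of one block have disjoint interiors. By (a), each has positive volume, and their union is closed with full Gaussian measure. So they tile the space.

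Let $\varphi$ be the density of $\mathcal N(0,P)$, and let $\alpha$ lie in block $t$. The divergence theorem gives
$$\pi_t\int_{\mathcal C_\alpha}P^{-1}z\,\varphi(z)\,dz=\sum_\beta s_{\alpha\beta}\,\kappa d_{\alpha\beta},\qquad s_{\alpha\beta}=\frac{\pi_t}{|\kappa d_{\alpha\beta}|}\int_{\mathcal C_\alpha\cap\mathcal C_\beta}\varphi\ \ge0,$$
where the last integral uses surface measure. The left side is row $\alpha$ of $bP^{-1}$. Thus $bP^{-1}=\sum_es_ed_ed_e^\top\kappa$, where $e$ ranges over unordered pairs of classes in a common block. Consequently
$$Q=\operatorname{tr}\big[(bP^{-1})^2\big]=\sum_{e,e'}s_es_{e'}(d_e^\top\kappa d_{e'})^2.$$
If some block has two classes, two of its polyhedra share a piece of boundary of positive area. Then some $s_e>0$, and the term $e'=e$ is positive. ∎

**Lemma E.3.** *Almost surely, $r$ is a function of the class under $\mu$. For $\alpha,\beta\in\mathcal A_+$, it is given by $r(\alpha)_\beta=b_{\beta\alpha}/\rho_\alpha$.*

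*Proof.* Consider an infinite sample from $\mu$. By Lemma E.2, $\alpha_1$ is determined by $t_1$, $z_1$ and the law of $(\alpha,z)$ under $\mu$. That law is determined by $(\alpha_i,z_i)_{i\ge2}$. So $e_{\alpha_1}$ can be approximated in $L^2$ by bounded continuous functions of $t_1$, $z_1$ and finitely many pairs $(\alpha_i,z_i)$ with $i\ge2$. Each such approximation also holds for large $n$.

By Lemma B.2 and (1), we may replace $z_1$ by $z_1^{\{1\}}$. We may likewise replace $(m_i,z_i)$ by $(m_i^{\{1\}},z_i^{\{1,i\}})$, which is $\mathcal F_{\{1\}}$-measurable. It follows that
$$f_j:=\mathbb E\big[m_j\mid\mathcal F_{\{j\}},z_j^{\{j\}}\big]\quad\text{satisfies}\quad\|m_j-f_j\|\to0.$$

Put $v_{ij}=\sqrt n\,E_j[\xi_{ij}f_j]$. Bessel's inequality and exchangeability give $\|v_{ij}\|^2\le2$. Since $Z^*$ is a contraction, $\|r_i-n^{-1}\sum_jv_{ij}\|\to0$.

If $j\ge3$ and $m_1^{\{j\}}=m_2^{\{j\}}$, then interchanging $\xi_{1j}$ and $\xi_{2j}$ preserves their conditional law and fixes $f_j$. So $v_{1j}=v_{2j}$ in that case. By Cauchy–Schwarz and Lemma B.2,
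$$\mathbb E\big[\mathbf 1\{m_1=m_2\}|r_1-r_2|\big]\le C\sqrt{\varepsilon_n}+o(1).$$
Hence $r$ is a function of the class in the limit.

To identify this function, put $M_j=m_jz_j^\top$. In
$$\frac1n\sum_ir_im_i^\top=n^{-3/2}\sum_{i,j}E_j[\xi_{ij}m_j]\,m_i^\top,$$
replace $m_i$ by $E_jm_i$. By Bessel's inequality, the $L^1$ error is $O(\sqrt{\varepsilon_n})$. The result is $n^{-1}\sum_jE_jM_j$. Since the projections commute,
$$\Big\|\frac1n\sum_j\Delta_jM_j\Big\|^2\le\frac Cn+\|\Delta_2M_1\|\,\|M_2\|.$$
This tends to zero, because $M_1$ is close in $L^2$ to the $\mathcal F_{\{2\}}$-measurable matrix $m_1^{\{2\}}(z_1^{\{1,2\}})^\top$. So $n^{-1}\sum_ir_im_i^\top-n^{-1}\sum_jm_jz_j^\top\to0$ in $L^1$. In the limit, entry $(\beta,\alpha)$ reads $\rho_\alpha r(\alpha)_\beta=b_{\beta\alpha}$. ∎

## F Counting embeddings with prescribed fields

Fix deterministic $\rho$, $(\mathcal C_\alpha)$, $b$ and $r(\cdot)$ as in Appendix E, with $\rho$ not pure. For an arbitrary embedding $\lambda$, define its fields $h_i$ as before, and put $X_{\alpha\beta}=n^{-1}\sum_{i:\alpha_i=\alpha}h_{i\beta}$. Call $\lambda$ an *$\eta$-solution* if:

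1. $|\rho(\lambda)-\rho|_1\le\eta$;
2. $|X_{\alpha\beta}-b_{\alpha\beta}-b_{\beta\alpha}|\le\eta$ for all $\alpha,\beta\in\mathcal A_+$;
3. all but at most $\eta n$ vertices have $\alpha_i\in\mathcal A_+$, with $h_i-r(\alpha_i)$ within distance $\eta$ of $\mathcal C_{\alpha_i}$.

**Lemma F.1.** *For some $\eta>0$, the probability that an $\eta$-solution exists tends to zero.*

*Proof.* Condition on the blocks.

*Gaussian noise.* First let $\Xi$ be symmetric Gaussian, with variance $1$ off the diagonal and $2$ on it. Fix $\lambda$ satisfying condition 1, with profile $\rho'$, and consider the vertices with classes in $\mathcal A_+$. Then
$$\operatorname{Cov}(h_{i\beta},h_{j\gamma})=\rho'_\beta\mathbf 1\{i=j,\ \beta=\gamma\}+n^{-1}\mathbf 1\{\alpha_j=\beta,\ \alpha_i=\gamma\}.$$
The first term is the covariance of i.i.d. vectors $y_i\sim\mathcal N(0,\operatorname{diag}\rho')$. The second is supported on arrays that are constant on classes. Write bars for class means. It follows that $(h_i-\bar h_{\alpha_i})_i$ is independent of $X$, and has the law of $(y_i-\bar y_{\alpha_i})_i$.

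Put $\bar z_\alpha=(b_{\alpha\beta}/\rho_\alpha)_\beta$. Conditions 1 and 2 give $\bar h_\alpha=\bar z_\alpha+r(\alpha)+O(\eta)$. For a solution, $h_i-\bar h_{\alpha_i}+\bar z_{\alpha_i}$ is therefore within $O(\eta)$ of $\mathcal C_{\alpha_i}$, apart from the exceptional vertices.

Let $\mathcal E_\lambda$ be the event that all but at most $\eta n$ vertices have $\alpha_i\in\mathcal A_+$, with $y_i$ within $C\eta$ of $\mathcal C_{\alpha_i}$. The centered $y_i$ are independent of their class means, so
$$\mathbb P(\lambda\text{ is an }\eta\text{-solution})\le\mathbb P(\mathcal E_\lambda)\,\frac{\mathbb P(\text{condition 2})}{\mathbb P(|\bar y-\bar z|_\infty\le\eta)}.$$

The entries $X_{\alpha\beta}=X_{\beta\alpha}$ are independent up to symmetry, with variances $(1+\mathbf 1\{\alpha=\beta\})\rho'_\alpha\rho'_\beta/n$. The entries $\bar y_{\alpha\beta}$ are independent, with variances $\rho'_\beta/(n\rho'_\alpha)$. For large $n$, the logarithm of the ratio is thus at most
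$$-\frac n4\sum_{\alpha,\beta}\frac{(b_{\alpha\beta}+b_{\beta\alpha})^2}{\rho_\alpha\rho_\beta}+\frac n2\sum_{\alpha,\beta}\frac{b_{\alpha\beta}^2}{\rho_\alpha\rho_\beta}+O(\eta n)=-\frac{nQ}2+O(\eta n).$$

There are polynomially many profiles. For each of them,
$$\sum_{\lambda:\rho(\lambda)=\rho'}\mathbb P(\mathcal E_\lambda)\le\sum_{|B|\le\eta n}|\Lambda|^{|B|}\prod_{i\notin B}\ \sum_{\alpha\in\mathcal A_+\text{ in block }t_i}\mathbb P(y_i\text{ is within }C\eta\text{ of }\mathcal C_\alpha).$$
The polyhedra tile, so each innermost sum tends to $1$ as $\eta\to0$. The expected number of solutions is therefore at most $\exp(n(-Q/2+o_\eta(1)))$. By Lemma E.2, this tends to zero for some fixed $\eta<1$.

*Bernoulli noise.* We use Lindeberg replacement with a soft minimum, as in [4]. Choose $[0,1]$-valued functions $\psi$ and $\chi$ with three bounded derivatives, as follows.

- $\psi(\alpha,h)=0$ if $h-r(\alpha)$ is within $\eta/4$ of $\mathcal C_\alpha$. It equals $1$ if that distance is at least $\eta$, or if $\alpha\notin\mathcal A_+$.
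- $\chi(X)=0$ if condition 2 holds with $\eta/4$. It equals $1$ if condition 2 fails with $\eta$.

Put $U(\lambda)=n^{-1}\sum_i\psi(\alpha_i,h_i)+\chi(X)$. With $\vartheta=4\log|\Lambda|/\eta$, define
$$J=-\frac1{\vartheta n}\log\sum_{\lambda\text{ satisfying condition 1}}e^{-\vartheta nU(\lambda)}.$$
If the sum is empty, there is nothing to prove. Otherwise $\min U-\eta/4\le J\le\min U$. So an $\eta/4$-solution forces $J\le\eta/4$, and $J\le\eta/2$ forces an $\eta$-solution.

For $l=1,2,3$, the $l$th derivative of $nU(\lambda)$ in one noise variable is $O(n^{-l/2})$. The $l$th derivative of $J$ is therefore $O(n^{-1-l/2})$. Let $g$ be a smooth cutoff, equal to $1$ below $\eta/4$ and to $0$ above $\eta/2$.

Replacing one off-diagonal $\xi_{ij}$ by a standard Gaussian preserves two moments, so it changes $\mathbb Eg(J)$ by $O(n^{-5/2})$. Inserting one centered Gaussian diagonal entry changes it by $O(n^{-2})$. The total change is $O(n^{-1/2})$. In the Gaussian model $\mathbb Eg(J)\to0$. Hence, with probability tending to one, the Bernoulli model has no $\eta/4$-solution. ∎

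*Proof of Theorem 1.* Take any subsequential limit $\mu$ as in Appendix E. Let $\nu_n$ be the empirical law of the learner's pairs $(\alpha_i,h_i)$, and let $X_n$ be its matrix $X$. By Lemmas C.1 and E.3, $(\nu_n,X_n)$ converges in law to $(\nu,b+b^\top)$, where $\nu$ is the law of $(\alpha,z+r(\alpha))$ under $\mu$.

Consider any limit value that satisfies Lemmas E.1–E.3 and whose marking is not pure. Take $\eta$ from Lemma F.1. Whenever $(\nu_n,X_n)$ lies in a small enough open neighborhood of this value, $\hat\lambda$ is an $\eta$-solution. By the portmanteau theorem, that neighborhood has limiting probability zero.

Countably many such neighborhoods cover all these values. So $\rho$ is almost surely pure. Since this holds for every subsequential limit, the theorem follows. ∎

## G Stability of minimizers

By Lemma B.1(i), $\sup_\lambda|\hat R(\lambda)-R(\rho(\lambda))|\to0$ in probability. So the profile of any learner with $\mathrm{Exc}_n\to0$ approaches the compact set of optimal markings.

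*Proof of Theorem 3.* Suppose the first assertion fails for some $C$. Then there is a sequence of sizes $n\to\infty$ and of learners with $k_n=o(n)$, $\mathrm{Inst}_n(k_n)\to0$ and $\mathrm{Exc}_n\le Ck_nn^{-3/2}$. Their profiles approach the optimal markings and, by Theorem 1, the pure markings. These are disjoint compact sets, which is a contradiction.

For a degree-$D$ learner, condition on the blocks and expand $P_i$ in orthonormal products of the $\xi_{uv}$. Each product involves at most $2D$ vertices, so it meets a random $k$-set $S$ with probability at most $2Dk/n$. Thus
$$\frac1n\sum_i\mathbb E|P_i-E_SP_i|^2\le\frac{CDk}n.$$
Realize the random draws by inverse distribution functions, and apply the same draws to $E_SP_i$. Projection onto the simplex is Lipschitz, so this predictor gives $\mathrm{Inst}_n(k)\le C\sqrt{Dk/n}$. Now apply the first assertion with $k=\lfloor c''n/D\rfloor$, for a small constant $c''$. ∎

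*Proof of Theorem 2.* For (i), an exact minimizer has zero excess risk. Theorem 3 gives $\mathrm{Inst}_{n+1}(1)\ge c$ for large $n$. Tie-breaking ignores the order of arrival, so deleting the last vertex is equivalent in law to deleting a uniform vertex. Hence
$$\mathbb E\operatorname{dist}(\hat\lambda_n,\hat\lambda_{n+1}|_n)\ge c-1/n.$$
Since $\operatorname{dist}\le1$, the claim follows with a smaller $c$.

For (ii), the profiles of $\hat\lambda_n$ and $\hat\lambda_{n+1}$ both approach the orbit of one pure marking. Up to $\Gamma$, both embeddings therefore agree with the same block-constant embedding on all but $o_p(n)$ vertices. ∎
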